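# Orbit-RS: A Recombination Approach to Posterior Sampling under an Unknown Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from a distribution reweighted by a likelihood or a reward is difficult when that distribution is known only through a few draws. If the weight lies in $[0,1]$ and has mean $e^{-K}$, rejection and importance sampling need order $e^K$ draws in the worst case. Fitting the distribution first needs a number of draws that grows with the dimension. We determine the sample complexity of this problem for Gaussians with unknown mean and covariance and for arbitrary weights.

We propose Orbit-RS, a two-step method. It recombines the draws into a sphere of proposals, then normalizes the weight of each proposal using only proposals independent of it. Orbit-RS returns an exact sample from $O(K^2)$ draws in expectation, in every dimension, and makes $O(e^K)$ weight evaluations, as rejection sampling does.

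We prove that $\Theta(K^2(m+\log(1/\varepsilon)))$ draws are necessary and sufficient to produce $m$ samples with total variation error $\varepsilon$. If only the Kullback–Leibler divergence is bounded by $K$, one sample takes $\Theta(K^2/(\varepsilon^2\log(1/\varepsilon)))$ draws. To our knowledge, all earlier dimension-free bounds for arbitrary weights are exponential in $K$.

## 1 Introduction

Many learning tasks require a sample from $Q(dx)\propto w(x)P(dx)$, where $P$ is a prior and $w\ge0$ is a weight. In Bayesian inference $w$ is a likelihood, in reward-guided generation it is an exponentiated reward, and in rare-event simulation it is an indicator. Often $w$ can be evaluated at any point, while $P$ is available only through a limited number of draws, such as the parameters of earlier tasks or the members of a forecast ensemble.

The two standard approaches both need many draws. The first selects one of the draws according to its weight. If $w$ is the indicator of an event of probability $e^{-K}$, any such method must wait for order $e^K$ draws. This is the weight collapse of particle filters, and it occurs even for Gaussian priors (Snyder et al., 2008).

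The second approach fits a model to the draws and reweights the fit. Its cost depends on the dimension $d$. For example, take $P=N(0,I_d)$ and $w\equiv1$. A draw from the fitted Gaussian is a scale mixture of Gaussians, whose total variation distance from $P$ tends to one as $d$ grows with the sample size fixed.

This leaves a basic question: *how many draws from an unknown Gaussian are needed to sample from an arbitrary reweighting of it?*

We show that the answer is of order $K^2$ in every dimension $d\ge2$, and that the sample can be exact. For instance, one can sample an unknown Gaussian conditioned on any event of probability $p\le1/2$ from $O(\log^2(1/p))$ unconditional draws, even if none of them lies in the event. Our bounds are also sharp in the accuracy and in the number of samples produced. Finally, we show that the exponential cost returns if the prior is only assumed to be smooth and strongly log-concave.

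### 1.1 Related Work

**Rejection and importance sampling.** Chatterjee and Diaconis (2018) show that importance sampling needs roughly $\exp(\mathrm{KL}(Q\|P))$ draws when the log-weight is concentrated. Block and Polyanskiy (2023) study methods that select one of the draws. Under $\mathrm{KL}(Q\|P)\le K$, the optimal number of draws for such methods is exponential in $K/\varepsilon$. González, Elvira and Míguez (2026) give conditions on the model under which the error of importance sampling is polynomial in the dimension. We impose no regularity on the weight, and avoid the exponential barrier by returning a point that is not among the draws.

**Methods for Gaussian priors.** Ensemble Kalman updates have guarantees in terms of an effective dimension (Al-Ghattas and Sanz-Alonso, 2024). For nonlinear models, however, they do not in general converge to the posterior (Ernst, Sprungk and Starkloff, 2015). Elliptical slice sampling (Murray, Adams and MacKay, 2010) and the preconditioned Crank–Nicolson chain (Cotter et al., 2013) recombine draws from a centered prior. Dimension-free spectral gaps for the latter are known under regularity conditions on $\log w$ (Hairer, Stuart and Vollmer, 2014). A recent preprint (arXiv:2612.35381) studies the number of weight evaluations needed to tilt a known Gaussian exactly when $\log w$ is Lipschitz. Our concern is the number of draws from an unknown one.

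**Tools that we use.** Our first step uses the classical Rao–Blackwell estimator of a Gaussian law (see Ghurye and Olkin, 1969). Axelrod et al. (2024) use sufficiency in a related way to amplify samples.

Our main analytic tool comes from Klartag and Regev (2011), who proved in their work on communication complexity that random subspaces accurately sample small subsets of a sphere. Lemma 6 is their hypercontractive argument, stated for a wider class of operators. Lemma 1 is a Gaussian counterpart of their sampling theorem.

We also use the two-coin procedure (Gonçalves, Łatuszyński and Roberts, 2017), the Bernoulli factory of Huber (2016), and a second-order bias argument in the style of Agapiou et al. (2017). The link between fast simulation and analyticity, which underlies one of our lower bounds, is due to Nacu and Peres (2005). The new ingredients are the leave-one-out construction that yields exact samples and the sharp upper and lower bounds.

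### 1.2 Organization and Notation

Section 2 states the problem. Sections 3 and 4 describe the method and its implementation. Section 5 gives the guarantees and lower bounds, and Section 6 concludes. Proofs are in the appendices.

**Notation.** We write $\nu f=\int f\,d\nu$, $\mathrm{TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$ and $\log_+t=\max\{\log t,0\}$. All sets and functions are Borel. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants, which in particular do not depend on $d$.

## 2 Problem Setup

Let $P=N(\mu,\Sigma)$ on $\mathbb R^d$, where $\mu$ and $\Sigma\succeq0$ are unknown and unrestricted. Let $w:\mathbb R^d\to[0,\infty)$ be a given weight whose mean $Z=Pw$ is unknown and lies in $(0,\infty)$. The target is
$$Q(dx)=w(x)P(dx)/Z .$$
A sampler receives i.i.d. draws $X_1,X_2,\ldots$ from $P$, and may evaluate $w$ and use its own randomness. As in rejection sampling, the law of its output is taken over both the draws and this randomness.

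We measure the strength of the reweighting by a number $K\ge1$, in one of two ways.

**Assumption 1.** $0\le w\le1$ and $Z\ge e^{-K}$.

**Assumption 2.** $\mathrm{KL}(Q\|P)\le K$.

Assumption 1 is the setting of rejection sampling, and it implies Assumption 2. Assumption 2 also allows unbounded weights.

Let $n_1(K,m,\varepsilon)$ be the least $n$ with the following property. For every $w$ there is a sampler that uses $n$ draws and outputs $m$ points whose joint law is within total variation $\varepsilon$ of $Q^{\otimes m}$, for every Gaussian $P$ satisfying Assumption 1. Define $n_2(K,\varepsilon)$ in the same way, with Assumption 2 and $m=1$.

## 3 Orbit-RS Algorithm

The first step builds a sphere of proposals and already gives an approximate sampler. The second step removes its bias.

### 3.1 Initialization via Recombination

For $n\ge4$, define
$$\mathbb A=\Big\{a\in\mathbb R^n:\ \sum_i a_i=1,\ \sum_i a_i^2=1\Big\},\qquad X_a=\sum_{i=1}^n a_iX_i .$$
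The set $\mathbb A$ is a sphere. Its points are $a=\mathbf 1/n+\sqrt{1-1/n}\,u$, where $u$ is a unit vector orthogonal to $\mathbf 1$, and
$$\langle a,a'\rangle=\tfrac1n+\big(1-\tfrac1n\big)\langle u,u'\rangle. \tag{1}$$
Every $X_a$ has law $P$, and the cross-covariance of $X_a$ and $X_{a'}$ is $\langle a,a'\rangle\Sigma$.

Let $\sigma$ be the uniform probability measure on $\mathbb A$. Define
$$\widehat P h=\int h(X_a)\,\sigma(da),\qquad v(a)=w(X_a).$$
Then $\mathbb E\widehat Ph=Ph$ for every $h\ge0$.

Our first sampler, **Orbit-IS**, draws $a$ with density proportional to $v$ with respect to $\sigma$, and outputs $X_a$. If $\sigma v=0$, it outputs an arbitrary point. It has no tuning parameters.

### 3.2 Refinement via Leave-One-Out Normalization

Orbit-IS is biased because its normalizer $\sigma v$ depends on the proposal $X_a$. We replace it by a normalizer that is independent of $X_a$. Let $\sigma_a$ be the uniform law on $\{a'\in\mathbb A:\langle a,a'\rangle=0\}$, and put
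$$\mathcal Tv(a)=\int v(a')\,\sigma_a(da').$$
When $a=(1,0,\ldots,0)$, this is the estimate $\widehat Pw$ computed from $X_2,\ldots,X_n$.

Given a parameter $K\ge1$, set
$$\delta=e^{-K},\qquad n=600(\lceil K\rceil+1)^2,\qquad r(a)=\frac{v(a)}{\mathcal Tv(a)+\delta},\qquad\Lambda=\sigma r. \tag{2}$$
One *attempt* of **Orbit-RS** proceeds as follows.

1. Take $n$ fresh draws from $P$.
2. With probability $\Lambda/6$, draw $a$ with density $r/\Lambda$ with respect to $\sigma$ and output $X_a$. Otherwise the attempt fails.

Attempts are repeated until one succeeds.

For step 2 to be well defined, $\Lambda$ must be bounded for every realization of the draws. Lemma 2 shows that $\Lambda\le3$. The sphere is essential here: the same leave-one-out average over the $n$ original draws equals $e^K/n$ when one draw has weight one and the others have weight zero.

## 4 Implementation in Practice

### 4.1 Sampling with Weight Evaluations Only

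Step 2 can be carried out exactly without computing any integral. Given the draws, define a *trial* as follows.

1. Draw $a\sim\sigma$, and reject with probability $1-v(a)$.
2. If $a$ was not rejected, repeat the following until a decision is reached. Accept with probability $\delta/(1+\delta)$. Otherwise draw $a'\sim\sigma_a$ and reject with probability $v(a')$.

Given $a$, the loop accepts with probability $\delta/(\mathcal Tv(a)+\delta)$. A trial therefore accepts with probability $\delta\Lambda$, and an accepted $a$ has density $r/\Lambda$.

We use the following result of Huber (2016). For known $c>1$ and $\gamma\in(0,1)$, there is an algorithm that turns independent coins of unknown bias $p\le(1-\gamma)/c$ into one coin of bias $cp$, using at most $9.5c/\gamma$ coins in expectation.

Applying it to the trials with $c=1/(6\delta)$ and $\gamma=1/2$ gives a coin of bias $\Lambda/6$. If $c\le1$, thinning a single trial gives the same coin. On heads, we run fresh trials until one accepts, and output its $X_a$.

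### 4.2 Selecting the Parameter

The output of a successful attempt is exact for every value of $K$. When no lower bound on $Z$ is known, we run attempt $j=0,1,\ldots$ with parameter $K_j=1.02^j$. We call this *adaptive Orbit-RS*. Corollary 2 bounds its number of draws. We make no claim about its number of evaluations.

### 4.3 Log-Concave Likelihoods

Suppose that $w$ is a log-concave function of $k\le n-3$ linear measurements of $x$. Then $v(a)$ is a log-concave function of the projection $y$ of $u$ onto a subspace of some dimension $k'\le k$. Under $\sigma$, this projection has density proportional to $(1-\|y\|^2)^{(n-3-k')/2}$ on the unit ball, which is log-concave. Given $y$, the rest of $u$ is uniform on a sphere. Orbit-IS thus reduces to sampling a log-concave density in at most $k$ dimensions.

## 5 Theoretical Analysis

We analyze the two samplers in turn and then show that both are optimal.

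### 5.1 Analysis of Orbit-IS

The measure $\widehat P$ estimates even very small means with small relative error.

**Lemma 1.** Let $n\ge4$, let $L\ge2$ be an integer, and put $x=120L^2/n$. If $0\le h\le e^L$ and $Ph\le1$, then $\operatorname{Var}(\widehat Ph)\le2xe^x$.

In particular, under Assumption 1, $\widehat Pw$ is an unbiased estimator of $Z$ with relative variance $O(K^2/n)$ once $n\ge K^2$. The sample mean can have relative variance $(e^K-1)/n$.

**Theorem 1.** Suppose that Assumption 2 holds and $n\ge4$. The output law $\widehat Q$ of Orbit-IS satisfies
$$\mathrm{TV}(\widehat Q,Q)\lesssim\frac{K}{\sqrt{n\log(e+n/K^2)}}.$$

Both results are proved in Appendix B.

### 5.2 Analysis of Orbit-RS

The key fact is a deterministic inequality on the sphere.

**Lemma 2.** With $\delta$ and $n$ as in (2), every function $v:\mathbb A\to[0,1]$ satisfies
$$\int\frac{v}{\mathcal Tv+\delta}\,d\sigma\le3 .$$

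**Theorem 2.** Let $P$ be any Gaussian, and let $0\le w\le1$ and $Z>0$. For every parameter $K\ge1$, an attempt of Orbit-RS succeeds with probability at least $Z/(6(Z+e^{-K}))$. Given success, its output has law exactly $Q$.

Under Assumption 1, Orbit-RS therefore returns an exact sample from $Q$ using, in expectation, at most
$$7200(\lceil K\rceil+1)^2\ \text{ draws from }P\qquad\text{and}\qquad160\,e^K\ \text{ evaluations of }w.$$

**Corollary 1.** For $K\ge1$, $m\ge1$ and $\varepsilon\in(0,1)$, we have $n_1(K,m,\varepsilon)\lesssim K^2(m+\log(1/\varepsilon))$.

**Corollary 2.** If $0\le w\le1$, adaptive Orbit-RS returns an exact sample from $Q$ using $O(1+\log^2(1/Z))$ draws in expectation.

In particular, suppose that a parameter is drawn from $P$, and that $N$ labels in an alphabet of size $b\ge2$ are then generated from a known likelihood. An exact posterior sample takes $O(N^2\log^2b)$ prior draws in expectation.

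The last bound holds whatever the number of parameters and the form of the likelihood. The proofs are in Appendix C.

### 5.3 Minimax Lower Bounds and Optimality

Both lower bounds use a centered, well-conditioned prior with a single unknown variance. A relative change of $1/K$ in this variance changes a tail probability of order $e^{-K}$ by a constant factor. Detecting such a change takes order $K^2$ draws.

**Lower bound for bounded weights.** A two-point argument gives the dependence on $m$, and analytic continuation gives the dependence on $\varepsilon$.

**Lemma 3.** If $d\ge2$, $K\ge21$, $m\ge1$ and $0<\varepsilon\le1/4$, then $n_1(K,m,\varepsilon)\gtrsim K^2(m+\log(1/\varepsilon))$.

**Lower bound for bounded divergence.** Here the target places mass of order $\varepsilon$ on a much rarer event.

**Lemma 4.** If $d\ge2$, $K\ge1$ and $0<\varepsilon\le10^{-4}$, then $n_2(K,\varepsilon)\gtrsim K^2/(\varepsilon^2\log(1/\varepsilon))$.

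**The resulting rates.** These lemmas match Corollary 1 and Theorem 1.

**Theorem 3.** For every $d\ge2$, in the parameter ranges of Lemmas 3 and 4 respectively,
$$n_1(K,m,\varepsilon)\asymp K^2\Big(m+\log\frac1\varepsilon\Big),\qquad n_2(K,\varepsilon)\asymp\frac{K^2}{\varepsilon^2\log(1/\varepsilon)}.$$

Both costs in Theorem 2 are optimal for large $K$.

- *Draws.* Stopping an exact sampler at four times its worst-case expected number of draws gives error at most $1/4$, so Lemma 3 applies.
- *Evaluations.* Split the space into $\lfloor e^K\rfloor$ cells of equal probability, and let $w$ be the indicator of a random cell. With $q$ black-box evaluations, a sampler lands in that cell with probability at most $(q+1)/\lfloor e^K\rfloor$, even if it knows $P$.

The Gaussian assumption cannot be weakened to the usual regularity conditions.

**Proposition 1.** For every $K\ge21$ there are a weight $w$ and two priors on $\mathbb R$ with the following properties. Both priors have densities proportional to $e^{-V}$, where $V$ is $1$-strongly convex and $V'$ is $2$-Lipschitz. Both satisfy Assumption 1. Any sampler with error at most $1/4$ for both needs at least $e^{K/6}/8$ draws.

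The results of this subsection are proved in Appendix D.

## 6 Conclusion

We determined the sample complexity of sampling from an arbitrary reweighting of an unknown Gaussian. It is quadratic in the strength $K$ of the reweighting and does not depend on the dimension. The exponential cost of rejection sampling is unavoidable for black-box weight evaluations, but it is not a cost in data.

Two questions remain. The weights in our lower bounds are not log-concave, and it would be useful to know whether a nearly linear number of draws suffices for log-concave weights. It is also open whether such weights admit a polynomial-time sampler with a dimension-free number of draws, beyond the case in Section 4.3.

## Appendix A Preliminary Lemmas

Let $\nu$ be a standard Gaussian measure or the uniform probability measure on a sphere. For $f\in L^2(\nu)$, write $f=\sum_{k\ge0}f_k$ for its orthogonal decomposition into Hermite polynomials or spherical harmonics of degree $k$. We use the hypercontractive inequality
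$$\|f_k\|_q\le(q-1)^{k/2}\|f_k\|_2,\qquad q\ge2, \tag{3}$$
due to Nelson (1973) in the Gaussian case and to Beckner (1992) on the sphere.

Call a sequence $(\lambda_k)_{k\ge1}$ *$n$-small* if
$$|\lambda_1|\le2/n\qquad\text{and}\qquad|\lambda_k|\le(4j/n)^{j/2}\ \text{ for all integers }2\le j\le k .$$

**Lemma 5.** Let $n\ge4$, and let $Y$ be a coordinate of a uniform unit vector in $\mathbb R^M$, where $M\ge n-2$. Let $\zeta=\alpha+\beta Y$ for complex numbers with $|\alpha|\le1/(n-1)$ and $|\beta|\le1$, and suppose that $|\zeta|\le1$. Then $\lambda_k=\mathbb E\zeta^k$ is $n$-small.

*Proof.* We have $|\lambda_1|=|\alpha|\le2/n$.

Let $G\sim N(0,I_M)$. Its norm and direction are independent, so for $j\ge2$,
$$M^{j/2}\,\mathbb E|Y|^j\le\mathbb E\|G\|^j\,\mathbb E|Y|^j=\mathbb E|G_1|^j\le j^{j/2}.$$
Hence
$$\|\zeta\|_j\le\frac1{n-1}+\sqrt{\frac j{n-2}}\le\Big(\frac12+\sqrt2\Big)\sqrt{\frac jn}\le2\sqrt{\frac jn}.$$
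Since $|\zeta|\le1$, we have $|\lambda_k|\le\mathbb E|\zeta|^j$ for all $k\ge j$. ∎

The next proof follows the argument of Klartag and Regev (2011).

**Lemma 6.** Let $(\lambda_k)$ be $n$-small, let $L\ge2$ be an integer, and put $x=120L^2/n$. If $0\le f,g\le e^L$ and $\nu f,\nu g\le1$, then
$$\sum_{k\ge1}|\lambda_k|\,\|f_k\|_2\|g_k\|_2\le2xe^x .$$

*Proof.* For $1\le k\le L$, take $q=2L/k\ge2$ and let $q'$ be its conjugate exponent. Then $\|f\|_{q'}\le\|f\|_\infty^{1/q}\|f\|_1^{1/q'}\le e^{k/2}$. Hölder's inequality and (3) give
$$\|f_k\|_2^2=\langle f,f_k\rangle\le e^{k/2}q^{k/2}\|f_k\|_2 .$$
Thus $\|f_k\|_2\le(2eL/k)^{k/2}$, and the same bound holds for $g_k$. We split the sum into three parts.

- The term $k=1$ is at most $4eL/n\le x/20$.
- For $2\le k\le L$, the $k$th term is at most $(4k/n)^{k/2}(2eL/k)^k\le(x/k)^{k/2}$, because $16e^2\le120$.
- The terms with $k>L$ sum to at most $(4L/n)^{L/2}\|f\|_2\|g\|_2\le(4L/n)^{L/2}e^L\le(x/L)^{L/2}$.

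Using $k^k\ge4(k-2)!$ and the Cauchy–Schwarz inequality,
$$\sum_{k\ge2}\Big(\frac xk\Big)^{k/2}\le\frac x2\sum_{j\ge0}\frac{x^{j/2}}{\sqrt{j!}}\le\frac x2\Big(\sum_{j\ge0}2^{-j}\Big)^{1/2}\Big(\sum_{j\ge0}\frac{(2x)^j}{j!}\Big)^{1/2}=\frac{xe^x}{\sqrt2}.$$
The whole sum is therefore at most $x/20+\sqrt2\,xe^x\le2xe^x$. ∎

## Appendix B Proof of Theorem 1

### B.1 Proof of Lemma 1

Write $X_i=\mu+\Sigma^{1/2}G_i$ with independent standard Gaussian vectors $G_i$. Since $\sum_ia_i=1$, we have $X_a=\mu+\Sigma^{1/2}G_a$, where $G_a=\sum_ia_iG_i$. Put $f(z)=h(\mu+\Sigma^{1/2}z)$.

The vectors $G_a$ and $G_{a'}$ are standard Gaussian with correlation $\langle a,a'\rangle$. Mehler's formula gives
$$\operatorname{Var}(\widehat Ph)=\sum_{k\ge1}\lambda_k\|f_k\|_2^2,\qquad\lambda_k=\iint\langle a,a'\rangle^k\,\sigma(da)\,\sigma(da').$$
By (1) and Lemma 5 with $M=n-1$, the sequence $(\lambda_k)$ is $n$-small. Lemma 6 with $g=f$ gives the claim. ∎

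### B.2 Remaining proof

Let $y=n/K^2$. We may assume that $y$ exceeds a large universal constant, since otherwise the bound is trivial. Let $f=w/Z$. Orbit-IS is unchanged if $w$ is replaced by $f$.

**Truncation.** Since $t\log(1/t)\le1/e$, we have $Q(\log_+f)\le K+1/e\le2K$. Set
$$J=\big\lfloor K\sqrt{y\log y/1920}\big\rfloor\ge4K,\qquad g=f\,1\{f\le e^J\},\qquad\eta=P(f-g).$$
Markov's inequality gives $\eta=Q(\log_+f>J)\le2K/J\le1/2$.

**Variance.** Let $B_1=\{f\le e\}$ and $B_j=\{e^{j-1}<f\le e^j\}$ for $2\le j\le J$. Put $p_j=Q(B_j)+e^{-j}$. Then
$$\sum_{j=1}^Jjp_j\le1+Q(\log_+f)+\sum_{j\ge1}je^{-j}\le4K .$$
If $0\le h\le g$, the function $h1_{B_j}/p_j$ has mean at most one and is bounded by $e^{2j}$. Lemma 1 with $L=2j$ and the triangle inequality give
$$\sqrt{\operatorname{Var}(\widehat Ph)}\le\sum_{j=1}^J\frac{31\,jp_j}{\sqrt n}\,e^{240J^2/n}\le124\,y^{-1/2}y^{1/8}=:s. \tag{4}$$

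**Bias.** Fix a set $B$, and let
$$U=\widehat P(g1_B),\qquad V=\widehat Pg,\qquad H=\widehat P(f-g).$$
Then $0\le U\le V$. We claim that, given the draws, the output lies in $B$ with probability at least
$$U(2-V)-4H-1\{V<1/4\}. \tag{5}$$
If $V<1/4$, the quantity (5) is negative. Otherwise the probability is at least
$$\frac U{V+H}\ge\frac UV-\frac HV\ge U(2-V)-4H,$$
where we used $1/V\ge2-V$. This proves the claim.

We have $\mathbb EV=1-\eta\in[1/2,1]$, $\mathbb EH=\eta$ and $\mathbb EU\ge Q(B)-\eta$. By (4),
$$\mathbb E[U(2-V)]=(2-\mathbb EV)\,\mathbb EU-\operatorname{Cov}(U,V)\ge Q(B)-\eta-s^2 .$$
Chebyshev's inequality gives $\Pr(V<1/4)\le16s^2$. Taking expectations in (5),
$$Q(B)-\widehat Q(B)\le5\eta+17s^2\lesssim(y\log y)^{-1/2}+y^{-3/4}\lesssim(y\log y)^{-1/2}.$$
The supremum of the left side over $B$ is $\mathrm{TV}(\widehat Q,Q)$. ∎

## Appendix C Proof of Theorem 2

### C.1 Proof of Lemma 2

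Identify $\mathbb A$ with the unit sphere of $\mathbb R^{n-1}$ through $a\mapsto u$. By (1), $\mathcal T$ averages over the points $u'$ with $\langle u,u'\rangle=t$, where $t=-1/(n-1)$.

The operator $\mathcal T$ is a contraction of $L^2(\sigma)$ that commutes with rotations. It therefore acts on spherical harmonics of degree $k$ as multiplication by a scalar $\lambda_k$, with $\lambda_0=1$. Applying it to the harmonic $(u_1+iu_2)^k$ and evaluating at $u=e_1$ gives
$$\lambda_k=\mathbb E\big(t+i\sqrt{1-t^2}\,Y\big)^k,$$
where $Y$ is a coordinate of a uniform unit vector in $\mathbb R^{n-2}$. By Lemma 5, $(\lambda_k)_{k\ge1}$ is $n$-small.

Let $L=\lceil K\rceil+1$, so that $120L^2/n=1/5$. By Lemma 6, any two probability densities $f,g\le e^L$ with respect to $\sigma$ satisfy
$$\langle g,\mathcal Tf\rangle\ge1-\tfrac25e^{1/5}>\tfrac12. \tag{6}$$

Take $f=(v+\delta)/(\sigma v+\delta)$, which is a density bounded by $2e^K\le e^L$. Let $B=\{\mathcal Tf<1/2\}$. If $\sigma(B)\ge\delta$, then $g=1_B/\sigma(B)$ contradicts (6). Hence $\sigma(B)<\delta$.

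On $B$, we have $v/(\mathcal Tv+\delta)\le1/\delta$. Outside $B$, we have $v/(\mathcal Tv+\delta)\le f/\mathcal Tf\le2f$. The integral is therefore at most $1+2=3$. ∎

### C.2 Remaining proof

**Exactness.** Let $\mathbf X$ be the $n\times d$ matrix of draws, and fix $a\in\mathbb A$. The arrays $a^\top\mathbf X$ and $(I-aa^\top)\mathbf X$ are jointly Gaussian and uncorrelated, hence independent. The second one determines $X_{a'}$ for every $a'\perp a$. Thus $\mathcal Tv(a)$ is independent of $X_a$. Moreover, $\mathbb E\,\mathcal Tv(a)=Z$.

By Lemma 2 the attempt is well defined. For every set $B$, Tonelli's theorem gives
$$\Pr(\text{success, output}\in B)=\frac16\int\mathbb E\Big[\frac{1_B(X_a)w(X_a)}{\mathcal Tv(a)+\delta}\Big]\sigma(da)=Q(B)\cdot\frac Z6\int\mathbb E\Big[\frac1{\mathcal Tv(a)+\delta}\Big]\sigma(da).$$
The factor multiplying $Q(B)$ does not depend on $B$, so the output has law $Q$ given success. By Jensen's inequality, this factor is at least $Z/(6(Z+\delta))$.

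**Draws.** Under Assumption 1 the success probability is at least $1/12$. Attempts are independent, so the first success has law $Q$, and the expected number of draws is at most $12n$.

**Evaluations.** Condition on the draws of one attempt. Given $a$, the loop in a trial makes $1/(\mathcal Tv(a)+\delta)$ evaluations in expectation. A trial thus makes $1+\Lambda\le4$ evaluations in expectation.

The coin of bias $\Lambda/6$ takes at most $19/(6\delta)$ trials in expectation. If $\Lambda>0$, producing the output adds $(\Lambda/6)/(\delta\Lambda)=1/(6\delta)$ trials in expectation. If $\Lambda=0$, it adds none.

Wald's identity, applied first to trials and then to attempts, bounds the expected number of evaluations by $12\cdot4\cdot20/(6\delta)=160e^K$. ∎

### C.3 Proofs of Corollaries 1 and 2

For Corollary 1, run $M=\lceil24m+96\log(1/\varepsilon)\rceil$ attempts. By the Chernoff bound, fewer than $m$ succeed with probability at most $e^{-M/96}\le\varepsilon$. Given which attempts succeed, their outputs are i.i.d. from $Q$.

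For Corollary 2, let $j_0$ be the first index with $K_{j_0}\ge\log(1/Z)$. Each successful attempt has law $Q$, and each attempt from $j_0$ on succeeds with probability at least $1/12$. Since $1.02^2\cdot11/12<1$, the expected number of draws is at most a constant times
$$\sum_{j<j_0}K_j^2+\sum_{i\ge0}(11/12)^iK_{j_0+i}^2\lesssim K_{j_0}^2\lesssim1+\log^2(1/Z).$$

In the Bayesian model, $w\le1$ is the likelihood of the observed labels and $Z$ is their marginal probability. Summing over the $b^N$ label sequences gives $\Pr(Z<b^{-N}e^{-t})\le e^{-t}$ for all $t\ge0$. Hence $\mathbb E\log^2(1/Z)\lesssim N^2\log^2b$. ∎

## Appendix D Proof of Theorem 3 and Proposition 1

Let $P_\tau$ be the centered Gaussian with independent coordinates, of which the first two have variance $1/\tau$ and the others have variance one. The other coordinates carry no information about $\tau$, so we treat them as part of the sampler's randomness.

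Put $R(x)=(x_1^2+x_2^2)/2$. The first two coordinates have density $\frac\tau{2\pi}e^{-\tau R}$, and $R$ is exponential with rate $\tau$. For a level $\kappa$ chosen below, let
$$F=\{R\ge\kappa\},\qquad\tau=1+\theta/\kappa,\qquad\text{so that}\qquad P_\tau(F)=e^{-\kappa-\theta}.$$

### D.1 Proof of Lemma 3

Take $\kappa=K-1\ge20$, $|\theta|\le10$ and $w=(1_F+e^{-\kappa})/2$. Then $w\le1$ and $Z\ge e^{-\kappa}/2\ge e^{-K}$, so Assumption 1 holds. Also
$$Q(F)=\frac{1+e^{-\kappa}}{1+e^\theta}.$$

Consider a sampler with $n$ draws and error at most $\varepsilon$. Convert each output into a bit, which equals one with probability $1/(1+e^{-\kappa})$ if the output lies in $F$, and equals zero otherwise. The $m$ bits are within total variation $\varepsilon$ of i.i.d. Bernoulli variables with mean $1/(1+e^\theta)$.

**Dependence on $m$.** Recall that the Hellinger affinity $\rho$ of two laws satisfies $1-\rho\le\mathrm{TV}\le\sqrt{1-\rho^2}$. Compare $\theta=\pm6/\sqrt m$.

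The two Bernoulli product laws have affinity
$$\cosh(3/\sqrt m)^{-m}\le\big(1+\tfrac9{2m}\big)^{-m}\le\tfrac14 .$$
By data processing, the two laws of the $n$ draws are at total variation distance at least $3/4-2\varepsilon\ge1/4$.

The affinity for one draw is $(1-\theta^2/\kappa^2)^{1/2}$. Thus
$$\frac1{16}\le1-\Big(1-\frac{\theta^2}{\kappa^2}\Big)^n\le\frac{36n}{m\kappa^2},\qquad\text{that is,}\qquad n\ge\frac{m\kappa^2}{576}. \tag{7}$$

**Dependence on $\varepsilon$.** The probability that the first bit equals one is
$$\phi(\theta)=\int_{(\mathbb R^2)^n}\psi(x^1,\ldots,x^n)\Big(\frac\tau{2\pi}\Big)^ne^{-\tau\sum_iR(x^i)}\,dx^1\cdots dx^n$$
for some function $0\le\psi\le1$ that does not depend on $\theta$. This formula defines a holomorphic function on $\operatorname{Re}\tau>0$.

For complex $\theta$ with $|\theta|\le10$, we have $\operatorname{Re}\tau\ge1/2$ and $|\operatorname{Im}\tau|\le10/\kappa$. Hence
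$$|\phi(\theta)|\le\big(|\tau|/\operatorname{Re}\tau\big)^n\le e^{200n/\kappa^2}.$$
The function $\Phi(\theta)=(1+e^\theta)\phi(\theta)-1$ therefore has three properties:

- $|\Phi|\le e^{11}\varepsilon$ on $[-10,10]$;
- $|\Phi|\le e^{11+200n/\kappa^2}$ on the disc $|\theta|\le10$;
- $\Phi(i\pi)=-1$.

Let $\omega\in(0,1)$ be the harmonic measure of $[-10,10]$ in the upper half of this disc, seen from $i\pi$. It is a universal constant. Since $\log|\Phi|$ is subharmonic,
$$0=\log|\Phi(i\pi)|\le\omega(11+\log\varepsilon)+(1-\omega)\big(11+200n/\kappa^2\big).$$
So $\omega\log(1/\varepsilon)\le11+200n/\kappa^2$. By (7), the right side is $O(n/\kappa^2)$. This gives $n\gtrsim\kappa^2\log(1/\varepsilon)$, which together with (7) proves the lemma. ∎

### D.2 Proof of Lemma 4

Take $\alpha=100\varepsilon$, $\kappa=K/\alpha\ge100$, $\theta\in\{0,5\}$ and $w=1+\alpha e^\kappa1_F$. Then
$$Q=(1-t_\theta)P_\tau+t_\theta P_\tau(\cdot\mid F),\qquad t_\theta=\frac{\alpha e^{-\theta}}{1+\alpha e^{-\theta}}.$$
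By convexity, $\mathrm{KL}(Q\|P_\tau)\le\alpha e^{-\theta}(\kappa+\theta)\le\alpha\kappa=K$, so Assumption 2 holds.

At $\theta=0$ we have $Q(F)\ge50\varepsilon$. At $\theta=5$, the bound $e^{-\kappa}\le1/\kappa\le\alpha$ gives $Q(F)\le2\alpha e^{-5}\le2\varepsilon$. A sampler with error at most $\varepsilon$ therefore outputs a point of $F$ with probability at least $49\varepsilon$ at $\theta=0$, and at most $3\varepsilon$ at $\theta=5$.

Let $D$ be the likelihood ratio of the $n$ draws at $\theta=0$ relative to $\theta=5$, and let $q=\log(1/(3\varepsilon))$. Hölder's inequality under $\theta=5$ gives
$$49\varepsilon\le\|D\|_q(3\varepsilon)^{1-1/q}=3e\,\varepsilon\,\|D\|_q .$$
Hence $\log\|D\|_q\ge1$.

Put $\beta=5/\kappa=500\varepsilon/K$. Since $\varepsilon\le10^{-4}$, we have $q\beta\le1/2$. Direct integration gives
$$\|D\|_q^q=\Big(\frac{(1+\beta)^{1-q}}{1-(q-1)\beta}\Big)^n\le e^{nq^2\beta^2},$$
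where we used $\log(1+\beta)\ge\beta-\beta^2$ and $-\log(1-z)\le z+z^2$ for $0\le z\le1/2$. Consequently,
$$n\ge\frac1{q\beta^2}\gtrsim\frac{K^2}{\varepsilon^2\log(1/\varepsilon)}.\qquad∎$$

### D.3 Proof of Theorem 3

The lower bounds are Lemmas 3 and 4, and the upper bound on $n_1$ is Corollary 1.

For $n_2$, take $n=\lceil CK^2/(\varepsilon^2\log(1/\varepsilon))\rceil$ with $C\ge1$. Then $n/K^2\ge1/\varepsilon$, so Theorem 1 bounds the error by $O(\varepsilon/\sqrt C)$. This is at most $\varepsilon$ for a large universal $C$. ∎

### D.4 Proof of Proposition 1

Let $t=\sqrt{K/3}\ge\sqrt7$. Let $P_\pm$ have densities proportional to $e^{-V_\pm}$, where
$$V_\pm(x)=\tfrac12x^2+\tfrac12\max\{\pm x-t,0\}^2,$$
and take $w=1\{|x|\ge2t\}$.

The two priors are mirror images, and their common normalizing constant lies in $[\sqrt{2\pi}/2,\sqrt{2\pi}]$. For both,
$$Z\ge\Pr(N(0,1)\ge2t)\ge\frac{e^{-(2t+1)^2/2}}{\sqrt{2\pi}}\ge e^{-3t^2}=e^{-K}.$$

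The densities agree on $[-t,t]$, so $\mathrm{TV}(P_+,P_-)\le2e^{-t^2/2}$. The corresponding targets satisfy $Q_+(x>0)=Q_-(x<0)\le e^{-t^2/2}$, so $\mathrm{TV}(Q_+,Q_-)\ge3/4$.

A sampler with $n$ draws and error at most $1/4$ for both priors thus requires $2ne^{-t^2/2}\ge1/4$. This gives $n\ge e^{K/6}/8$. ∎
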